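# Small Macroitems and Integer Optima in the Precedence Constrained Knapsack Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Linear Programming (LP) relaxation of the Precedence Constrained Knapsack Problem (PCKP) is solved by greedily packing groups of items called *macroitems*. We ask whether small macroitems make the integer problem easy, as small items do in the classical knapsack problem. Let $\sigma$ and $\Delta$ be the largest cardinality and the largest weight of an irreducible macroitem, taken over an $n$-item instance and all subproblems obtained by fixing variables. For every precedence graph, we prove that each optimal integer solution is obtained by fixing at most $\sigma(4\Delta-2)$ variables and rounding down an optimal LP solution. This gives an exact algorithm whose running time is $n^{O(\sigma\Delta)}$ times a polynomial in the input size. Since $\sigma\le\Delta$, the PCKP is polynomially solvable for every fixed $\Delta$, and this remains true for supermodular profits. Under the Exponential Time Hypothesis, the exponent cannot be reduced to $o(\Delta)$, even for $\sigma=1$. If only the macroitems of the original instance are restricted, the problem is polynomially solvable when they have weight at most two, and NP-hard when they have weight at most three.

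**Keywords:** Precedence Constrained Knapsack Problem, Macroitems, Proximity, Lagrangian relaxation, Parameterized complexity

## 1 Introduction

Consider a directed acyclic graph $\mathcal G=(\mathcal I,\mathcal A)$ on $n$ items, in which an arc $(i,j)$ means that item $i$ requires item $j$. Item $i$ has a profit $p_i\in\mathbb Z$, a weight $w_i\in\mathbb Z_{>0}$ and a *ratio* $p_i/w_i$. A set of items is *closed* if no arc leaves it. Given a capacity $c\in\mathbb Z_{\ge0}$, the *Precedence Constrained Knapsack Problem* (PCKP) is to find a most profitable closed set of weight at most $c$. Without arcs, it is the classical *Knapsack Problem* (KP).

Dose, Furini and Locatelli [4] show that the *Linear Programming* (LP) relaxation of the PCKP has the same structure as that of the KP. The items are partitioned into an *optimal sequence of macroitems*, which are packed by decreasing ratio until one of them is split. Their analogy covers the primal solution, the dual solution and the Lagrangian multiplier. In scheduling, such partitions are known as Sidney decompositions [18].

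In the KP, small weights also control the integer problem. Some optimal solution differs from the greedy one in only $O(w_{\max})$ items, where $w_{\max}$ is the largest weight. Such *proximity* bounds underlie many exact algorithms, see, e.g., [5, 15, 17]. We ask whether the analogy extends this far: *if the macroitems are small, is the integer optimum close to the LP optimum, and can it be computed efficiently?*

Closeness cannot be measured by the number of items that change.

**Example 1.** Take two chains, in each of which every item requires the previous one. The first has $\ell$ items of weight $2$ and ratio $2\ell+2$. The second has $\ell$ items of weight $2$ followed by one of weight $1$, all of ratio $2\ell+1$. Let $c=2\ell+1$. The LP packs the first chain and one unit of weight of the second. The unique integer optimum is the second chain. Indeed, its profit is $(2\ell+1)^2$, while every other feasible set has weight at most $2\ell$ and profit at most $2\ell(2\ell+2)$.

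In this example, however, fixing the item of weight $1$ makes the LP return the integer optimum. We therefore measure distance by the number of variables that must be fixed. Fixing variables creates new macroitems, so we let $\sigma$ and $\Delta$ be the largest cardinality and weight of an irreducible macroitem in *any* subproblem (Definition 2). We prove the following.

- Every optimal solution is obtained by fixing at most $\sigma(4\Delta-2)$ variables and rounding down an optimal LP solution (Theorem 1).
- The PCKP can be solved in time $n^{(\sigma+1)(4\Delta-2)}$ times a polynomial in the input size. Given $\sigma$ and $\Delta$, the same holds for supermodular profits (Theorem 2).
- For every fixed bound on $\sigma$, an exponent linear in $\Delta$ is optimal under the Exponential Time Hypothesis (Theorem 3).
- If only the optimal sequence of the original instance is restricted, the problem is polynomial for macroitems of weight at most two and NP-hard for weight at most three (Theorems 4 and 5).

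For instance, if no item has a larger ratio than an item it requires, then $\sigma=1$ and $\Delta=w_{\max}$. On any graph, $4w_{\max}-2$ fixings then suffice, which is of the same order as in the KP.

Bounding $\Delta$ is equivalent to bounding both $\sigma$ and $w_{\max}$, and neither bound suffices alone. The PCKP is NP-hard with unit weights [6]. It is also strongly NP-hard when $p=w$ [9, 10], in which case $\sigma=1$.

The classical tractability results restrict the graph, for example to trees [10] or two-dimensional orders [11]. Aprile et al. [1] solve a broad class of integer programs with bounded subdeterminants, which includes such PCKP instances. With positive weights, however, the weight of each connected component of $\mathcal G$ is a subdeterminant up to sign. Their hypothesis then forces all components to be small, which is a special case of bounded $\Delta$. For supermodular profits, Nagano, Kawahara and Aihara [13] solve the cardinality constrained problem at the cardinalities attained by the parametric solution. Theorem 2 applies to every graph and every capacity.

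Two ingredients of our proof come from earlier work. The first is the method of fixing a few elements and solving an unconstrained problem, together with its analysis by uncrossing. It is due to Goemans and Ramakrishnan [8] and to Nägele, Sudakov and Zenklusen [14], who use it for parity and congruency constraints. The second is the equal-sums argument behind knapsack proximity [5, 12, 17]. That argument needs pieces that can be exchanged independently, whereas here an entering piece may require a leaving one. The main new step, Proposition 5, constructs independent pieces from macroitems.

Section 2 recalls the parametric structure of subproblems, and Section 3 studies irreducible macroitems. Section 4 proves the proximity theorem, and Section 5 turns it into an algorithm. Section 6 gives the lower bound and the threshold between weights two and three. Section 7 concludes.

## 2 Subproblems of the PCKP and their relaxations

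We write $P(X)$ and $W(X)$ for the profit and weight of a set $X$, and $X\oplus Y$ for the symmetric difference. For $\lambda\in\mathbb R$, let

$$f_\lambda(X):=P(X)-\lambda W(X).$$

Unions and intersections of closed sets are closed, and

$$f_\lambda(X\cup Y)+f_\lambda(X\cap Y)\ \ge\ f_\lambda(X)+f_\lambda(Y). \tag{1}$$

In the PCKP profits are *additive*, and (1) is an equality. More generally, we speak of *supermodular profits* when $P$ is any integer-valued function on closed sets that satisfies (1), given by a value oracle. The input size then includes the encoding length of its values. Unless additive profits are specified, Sections 2–5 apply to supermodular profits.

### 2.1 Subproblems

A *subproblem* is obtained by fixing some items to be packed and others to be left out, consistently with the arcs. The closed sets that respect the fixings form an interval

$$[L,U]:=\{X\text{ closed}: L\subseteq X\subseteq U\},$$

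where $L$ and $U$ are closed. The items of $L$ are *forced*, and those of $U\setminus L$ are *free*. There are at most $\sum_{j\le d}\binom nj2^j=O(n^d)$ ways to fix at most $d$ items.

For additive profits, the LP relaxation of the subproblem is

$$\max\Big\{p^\top x:\ w^\top x\le c,\quad x_i\le x_j\ \text{ for }(i,j)\in\mathcal A,\quad \mathbf 1_L\le x\le \mathbf 1_U\Big\}. \tag{2}$$

The precedence constraints are totally unimodular. Hence every feasible point of (2) is a convex combination of indicator vectors of sets in $[L,U]$.

### 2.2 Breakpoints and blocks

We recall some standard facts; see [4, 16] for additive profits and [7] for supermodular profits. In a given subproblem, the maximizers of $f_\lambda$ are closed under union and intersection. There are at most $n$ values of $\lambda$ with more than one maximizer, called *breakpoints*. At a breakpoint, the difference between the largest and the smallest maximizer is a *macroitem*. Listing these differences by decreasing $\lambda$ gives the optimal sequence of macroitems, which partitions the free items.

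Group the items of such a macroitem into *blocks*, two items being in the same block if they belong to the same maximizers. There is a directed acyclic graph on these blocks with the following property: the maximizers are exactly the unions of the smallest maximizer with a closed family of blocks. In particular, each block is the difference of two nested maximizers with no maximizer strictly between them.

The breakpoints, the blocks and their graphs can be computed in polynomial time. This takes minimum cut computations for additive profits, and submodular function minimization in general.

## 3 Irreducible macroitems

For closed sets $L\subsetneq U$, let

$$\rho(L,U):=\frac{P(U)-P(L)}{W(U)-W(L)}.$$

**Definition 1.** The pair $(L,U)$ is *irreducible* if $\rho(L,Z)<\rho(L,U)$ for every closed $Z$ with $L\subsetneq Z\subsetneq U$. We then call $U\setminus L$ an *irreducible macroitem*.

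Equivalently, for $\lambda=\rho(L,U)$, the sets $L$ and $U$ are the only maximizers of $f_\lambda$ in $[L,U]$. Thus the irreducible macroitems are exactly the blocks of subproblems.

For additive profits, irreducibility depends only on $M=U\setminus L$. A nonempty set $M$ is an irreducible macroitem if and only if no directed path leaves and re-enters $M$, and every nonempty proper closed subset of the induced graph $\mathcal G[M]$ has ratio smaller than $P(M)/W(M)$.

**Definition 2.** We denote by $\sigma$ the largest cardinality, and by $\Delta$ the largest weight, of an irreducible macroitem.

Single items are irreducible, so $\max\{\sigma,w_{\max}\}\le\Delta\le\sigma w_{\max}$. The following criterion is our main way of producing irreducible macroitems.

**Proposition 1.** *Let $L\subsetneq U$ be closed sets with $f_\lambda(L)\ne f_\lambda(U)$. If $f_\lambda(Z)\le\min\{f_\lambda(L),f_\lambda(U)\}$ for every closed $Z$ strictly between them, then $(L,U)$ is irreducible.*

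*Proof.* For every such $Z$ we have $\rho(L,Z)\le\lambda\le\rho(Z,U)$, and at least one inequality is strict. Since $\rho(L,U)$ is an average of these two ratios with positive coefficients, $\rho(L,Z)<\rho(L,U)$. □

A first consequence is that irreducible macroitems can be built by merging two at a time.

**Proposition 2.** *If $(L,U)$ is irreducible and $|U\setminus L|\ge2$, there is a closed set $Z$ strictly between $L$ and $U$ such that $(L,Z)$ and $(Z,U)$ are irreducible.*

*Proof.* Since $\mathcal G$ is acyclic, there are closed sets strictly between $L$ and $U$. Among them, let $Z$ maximize $f_\lambda$ for $\lambda=\rho(L,U)$. Then $f_\lambda(Z)<f_\lambda(L)=f_\lambda(U)$, and Proposition 1 applies to both pairs. □

For additive profits, this yields a simple bound on the parameters. Call $\{i,j\}$ an *inversion* if there is a directed path from $i$ to $j$ and $p_i/w_i>p_j/w_j$.

**Proposition 3.** *For additive profits, every irreducible macroitem is connected in the graph of inversions. In particular, if there are no inversions, then $\sigma=1$ and $\Delta=w_{\max}$.*

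*Proof.* We use induction on the size of $M=U\setminus L$. If $|M|\ge2$, take $Z$ from Proposition 2, and put $D=Z\setminus L$, $E=U\setminus Z$ and $\lambda=\rho(L,U)$. Both $D$ and $E$ are connected by induction, and $f_\lambda(E)>0$.

Suppose that no inversion joins $D$ and $E$. Let $R$ be the smallest closed subset of $\mathcal G[M]$ containing all items of $E$ of ratio at least $\lambda$. The items of $R\cap D$ have ratio at least $\lambda$, and those of $E\setminus R$ have ratio below $\lambda$. Hence $f_\lambda(R)\ge f_\lambda(E)>0$, contradicting the irreducibility of $M$. □

In Example 1 we therefore have $\sigma=1$ and $\Delta=2$.

## 4 Optimal integer solutions

Throughout this section, $X$ is an optimal solution for capacity $c$. We look for a multiplier and a small set of fixings under which $X$ maximizes $f_\lambda$.

### 4.1 Improvements

**Definition 3.** Fix $\lambda$. A closed set $Y$ with $f_\lambda(Y)>f_\lambda(X)$ is a *lower improvement* if $Y\subsetneq X$, and an *upper improvement* if $Y\supsetneq X$. It is *nearest* if no improvement lies strictly between $X$ and $Y$. A set $F$ of items *excludes* $Y$ if $F\cap(X\oplus Y)\ne\emptyset$.

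If $F$ fails to exclude some lower improvement, it also fails to exclude a nearest one. The same holds for upper improvements. By Proposition 1, $X\oplus Y$ is an irreducible macroitem whenever $Y$ is a nearest improvement.

We need the following classical fact [12], whose proof we include.

**Proposition 4.** *Any two lists of $\Delta$ integers from $\{1,\dots,\Delta\}$ have nonempty sublists with equal sums.*

*Proof.* Let $0=a_0<\dots<a_\Delta$ and $0=b_0<\dots<b_\Delta$ be the partial sums, with $a_\Delta\le b_\Delta$. Let $j(i)$ be the least index with $b_{j(i)}\ge a_i$. The $\Delta+1$ differences $b_{j(i)}-a_i$ lie in $\{0,\dots,\Delta-1\}$, so they coincide for some $i<i'$. Then $a_{i'}-a_i=b_{j(i')}-b_{j(i)}>0$. □

Call $\lambda$ *generic* if it differs from all of the finitely many ratios $\rho(L,U)$. The next result shows that, at a generic multiplier, few fixings remove one of the two kinds of improvement.

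**Proposition 5.** *For every generic $\lambda$, some set of at most $\sigma(2\Delta-1)$ items excludes all lower improvements or excludes all upper improvements.*

*Proof.* Write $f=f_\lambda$, and suppose that no such set exists. In rounds $t=1,\dots,2\Delta$, we construct an irreducible macroitem $M_t$ and a nonempty *piece* $C_t\subseteq M_t$. There will be $\Delta$ *entering* pieces, disjoint from $X$, and $\Delta$ *leaving* pieces, contained in $X$. Exchanging some of them will improve $X$.

*Step 1: the interval of round $t$.* The set $M_1\cup\dots\cup M_{t-1}$ has at most $\sigma(2\Delta-1)$ items. Call a nearest improvement *active* if this set does not exclude it. By assumption, there are active improvements of both kinds. Let $L_t$ be the intersection of the active lower improvements, and $U_t$ the union of the active upper ones. Then $L_t\subsetneq X\subsetneq U_t$. We claim that

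$$f(Z)\le f(L_t)\ \text{ for } Z\in[L_t,X],\qquad f(Z)\le f(U_t)\ \text{ for } Z\in[X,U_t]. \tag{3}$$

Let $Y$ be a nearest lower improvement and let $Z\subseteq X$ be closed. Since $Y\cup Z\in[Y,X]$, we have $f(Y\cup Z)\le f(Y)$, and (1) gives $f(Y\cap Z)\ge f(Z)$. Intersecting $Z$ successively with all active lower improvements proves the first inequality. Likewise, if $Y$ is a nearest upper improvement and $Z\supseteq X$ is closed, then $f(Y\cap Z)\le f(Y)$, so $f(Y\cup Z)\ge f(Z)$. Successive unions prove the second inequality.

*Step 2: the piece of round $t$.* As long as we have fewer than $\Delta$ pieces of each kind, we compare $f(L_t)$ and $f(U_t)$. They differ because $\lambda$ is generic.

- (a) If $f(U_t)>f(L_t)$, let $Z_t\in[L_t,U_t]$ be inclusion-minimal with $f(Z_t)>f(L_t)$. Set $M_t=Z_t\setminus L_t$, and take the entering piece $C_t=Z_t\setminus X$.
- (b) If $f(L_t)>f(U_t)$, let $Z_t\in[L_t,U_t]$ be inclusion-maximal with $f(Z_t)>f(U_t)$. Set $M_t=U_t\setminus Z_t$, and take the leaving piece $C_t=X\setminus Z_t$.

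Once we have $\Delta$ pieces of one kind, all remaining rounds produce the other kind.

- (c) If entering pieces are missing, let $Z_t$ be an active upper improvement and set $M_t=C_t=Z_t\setminus X$.
- (d) If leaving pieces are missing, let $Z_t$ be an active lower improvement and set $M_t=C_t=X\setminus Z_t$.

In all cases $M_t$ is irreducible by Proposition 1, and $C_t\subseteq M_t\subseteq U_t\setminus L_t$. The set $U_t\setminus L_t$ is the union of the sets $X\oplus Y$ over the active improvements $Y$. An improvement that is active in a later round is active in round $t$ and is not excluded by $M_t$. Hence all later pieces lie in $(U_t\setminus L_t)\setminus M_t$. We obtain

$$C_t\text{ entering:}\quad f(Z_t)>f(X\cap Z_t),\ \text{ and all later pieces are disjoint from }Z_t; \tag{4}$$

$$C_t\text{ leaving:}\quad f(Z_t)>f(X\cup Z_t),\ \text{ and all later pieces are contained in }Z_t. \tag{5}$$

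In cases (a) and (b), the inequalities follow from (3), and $(U_t\setminus L_t)\setminus M_t$ equals $U_t\setminus Z_t$ and $Z_t\setminus L_t$, respectively. In cases (c) and (d), the inequalities say that $Z_t$ is an improvement, and the later pieces avoid $C_t$ and are of the same kind as $C_t$. The strict inequalities also show that $C_t\ne\emptyset$. Thus the pieces are pairwise disjoint and have weights in $\{1,\dots,\Delta\}$.

*Step 3: the exchange.* Let $Y$ be a closed set such that $X\oplus Y$ is a union of pieces from rounds after $t$. If $C_t$ is entering, then $Y\cap Z_t=X\cap Z_t$ by (4). So $Y\oplus C_t=Y\cup Z_t$ is closed, and (1) gives

$$f(Y\oplus C_t)-f(Y)\ \ge\ f(Z_t)-f(X\cap Z_t)\ >\ 0.$$

If $C_t$ is leaving, then $Y\cup Z_t=X\cup Z_t$ by (5). So $Y\oplus C_t=Y\cap Z_t$ is closed, and

$$f(Y\oplus C_t)-f(Y)\ \ge\ f(Z_t)-f(X\cup Z_t)\ >\ 0.$$

By Proposition 4, there are nonempty families of entering and of leaving pieces with the same total weight. Starting from $X$, exchange these pieces in decreasing order of their rounds. Every step keeps the set closed and increases $f$. The final set has weight $W(X)$ and hence a larger profit than $X$, a contradiction. □

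### 4.2 The proximity theorem

We now choose a multiplier at which both kinds of improvement can be excluded.

**Theorem 1.** *Let $X$ be any optimal solution, for additive or supermodular profits. One can fix at most $\sigma(4\Delta-2)$ items to their values in $X$ so that the resulting subproblem has the following properties.*

1. *The set $X$ maximizes $f_\lambda$ over the subproblem for some $\lambda$ that is zero or a positive breakpoint of the subproblem.*
2. *If profits are additive, the relaxation (2) has an optimal solution $x$ with $X=\{i:x_i=1\}$.*

*Proof.* Let $\Lambda^-$ be the set of $\lambda\ge0$ for which some set of at most $\sigma(2\Delta-1)$ items excludes all lower improvements. Define $\Lambda^+$ in the same way for upper improvements. Both are closed subsets of $[0,\infty)$, since each is a finite union of sets defined by non-strict linear inequalities in $\lambda$. By Proposition 5 their union contains every generic $\lambda\ge0$, so it is all of $[0,\infty)$.

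We have $0\in\Lambda^-$, because closed subsets of $X$ are feasible and $X$ is optimal. All large $\lambda$ belong to $\Lambda^+$, because weights are positive. Since $[0,\infty)$ is connected, there is some $\lambda\in\Lambda^-\cap\Lambda^+$.

Fix the items of the two corresponding sets to their values in $X$. If $Y$ respects these fixings, so do $X\cap Y$ and $X\cup Y$, and neither can be an improvement. By (1),

$$f_\lambda(Y)\le f_\lambda(X\cap Y)+f_\lambda(X\cup Y)-f_\lambda(X)\le f_\lambda(X).$$

Now replace $\lambda$ by the smallest nonnegative value at which $X$ is a maximizer in this subproblem. If $\lambda>0$, some $Y$ ties with $X$ at $\lambda$ and beats it just below $\lambda$, so $W(Y)>W(X)$. Then $X'=X\cup Y$ is a maximizer strictly containing $X$, and $\lambda$ is a breakpoint. This proves the first statement. Moreover, $P(X')-P(X)=\lambda W(X'\setminus X)>0$, so $W(X')>c$.

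For additive profits, every feasible point of (2) satisfies $p^\top x\le f_\lambda(X)+\lambda c$, by Section 2.1. If $\lambda=0$, the vector $\mathbf 1_X$ attains this bound. If $\lambda>0$, it is attained by the convex combination of $\mathbf 1_X$ and $\mathbf 1_{X'}$ of weight $c$. The coefficient of $\mathbf 1_{X'}$ is less than one, which proves the second statement. □

**Remark 1.** Already in the KP, $\Delta-1$ fixings may be necessary. Take $2\Delta$ items of weight $\Delta$ and ratio $2$, and $\Delta-1$ items of weight $1$ and ratio $1$, with $c=\Delta^2+\Delta-1$. Every optimum packs $\Delta$ heavy items and all light items. With fewer than $\Delta-1$ fixings, a packed light item and an unpacked heavy item remain free. This would require both $\lambda\le1$ and $\lambda\ge2$.

## 5 An exact algorithm for arbitrary precedence graphs

### 5.1 Computing the parameters

Although Definition 2 involves exponentially many subproblems, the parameters can be found by examining small sets.

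**Proposition 6.** *For additive profits, $\sigma$ and $\Delta$ can be computed in time $n^{2\sigma}$ times a polynomial in the input size.*

*Proof.* Suppose that $\sigma>s\ge1$. By Proposition 2, a smallest irreducible macroitem with more than $s$ items splits into two with at most $s$ items each. Hence $\sigma>s$ if and only if some irreducible macroitem has between $s+1$ and $2s$ items.

We test this for $s=1,2,\dots$, using the characterization after Definition 1. Each test examines $O(n^{2s})$ pairs consisting of a set of at most $2s$ items and one of its subsets. The first negative answer occurs at $s=\sigma$. By then all irreducible macroitems have been listed, which also gives $\Delta$. □

### 5.2 Main algorithm

Theorem 1 places an optimal solution among the maximizers of $f_\lambda$, but there may be exponentially many of them. Algorithm 1 resolves these ties by a second enumeration, over blocks.

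**Algorithm 1.** Exact solution, given $\sigma$ and $\Delta$.

1. Enumerate the subproblems obtained by fixing at most $\sigma(4\Delta-2)$ items. For each, perform steps 2–4 for $\lambda=0$ and for every positive breakpoint $\lambda$.
2. Compute the smallest maximizer $Y_0$ of $f_\lambda$, the blocks $B_1,\dots,B_k$ at $\lambda$ (possibly none), and their graph. Number the blocks so that each requires only earlier ones.
3. Enumerate the consistent ways of fixing at most $4\Delta-2$ blocks in this graph.
4. For each of them and each $r\in\{0,\dots,k\}$, form the union of $Y_0$, the forced blocks, and the free blocks of index at most $r$. Record it if its weight is at most $c$.
5. Return a recorded set of largest profit.

**Theorem 2.** *The PCKP can be solved in time $n^{(\sigma+1)(4\Delta-2)}$ times a polynomial in the input size. The same holds for supermodular profits when $\sigma$ and $\Delta$, or upper bounds used in their place, are given.*

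*Proof.* The two enumerations have sizes $O(n^{\sigma(4\Delta-2)})$ and $O(n^{4\Delta-2})$, and the remaining work per choice is polynomial. For additive profits, Proposition 6 supplies the parameters within the same bound. Every family of blocks formed in step 4 is closed, so every recorded set is a feasible maximizer of $f_\lambda$ in its subproblem.

Let $X$ be optimal, and consider the subproblem and multiplier $\lambda\ge0$ of Theorem 1. Every maximizer $Y$ satisfies

$$P(Y)-P(X)=\lambda\big(W(Y)-W(X)\big).$$

It therefore suffices to show that a heaviest feasible maximizer is recorded. This is clear if $k=0$.

Otherwise, define an auxiliary PCKP on the graph of blocks, with capacity $c-W(Y_0)\ge0$. Give $B_r$ the weight $W(B_r)\le\Delta$ and the profit $(N-r)W(B_r)$, where $N=kW(\mathcal I)+1$. By the choice of $N$, a heavier family is always more profitable. An auxiliary optimum thus corresponds to a heaviest feasible maximizer.

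The auxiliary instance has no inversions. By Proposition 3 and Theorem 1, after fixing at most $4\Delta-2$ blocks, an auxiliary optimum maximizes the auxiliary Lagrangian function at some multiplier $\mu$. The forced blocks together with the free blocks of ratio above $\mu$ form a closed family. Hence every maximizer at $\mu$ contains all free blocks of ratio above $\mu$ and none of ratio below $\mu$. Since the ratios $N-r$ strictly decrease, the auxiliary optimum has the form used in step 4. □

**Remark 2.** In terms of branch-and-bound, Theorem 1 bounds the depth at which a suitable branching order reveals an optimal solution. It does not bound the size of the tree needed to prove optimality by LP bounds.

## 6 Limits of tractability

In this section profits are additive. Both reductions start from Clique, which asks whether a graph $H=(V,E)$ has a clique on $\kappa$ vertices. We assume that $2\le\kappa\le|V|$ and $E\ne\emptyset$.

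### 6.1 The dependence on $\Delta$

Clique is W[1]-hard with parameter $\kappa$. Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $g(\kappa)|V|^{o(\kappa)}$ for any computable $g$ [3]. We adapt the standard reduction to the problem of choosing $\kappa$ vertices that cover few edges, see [2].

**Theorem 3.** *Even for $\sigma=1$, the PCKP is W[1]-hard with parameter $\Delta$. Under the ETH, such instances cannot be solved in time $g(\Delta)\,n^{o(\Delta)}$ times a polynomial in the input size, for any computable $g$.*

*Proof.* Let $\nu=|V|$. Create a heavy item of weight $\kappa+1$ for each edge, and $\nu-\deg(a)$ private heavy items for each vertex $a$. For each vertex, create a light item of weight $1$ that requires its incident edges and its private items. Set $p=w$ and

$$c=\kappa+(\kappa+1)\left(\kappa\nu-\binom\kappa2\right).$$

There are $O(\nu^2)$ items, and Proposition 3 gives $\sigma=1$ and $\Delta=\kappa+1$.

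Any $\kappa$ light items whose vertices span $e$ edges require exactly $\kappa\nu-e$ heavy items. A clique therefore gives a closed set of weight $c$. Conversely, a closed set of weight $c$ has at least $\kappa$ light items, since $c\equiv\kappa\pmod{\kappa+1}$. Any $\kappa$ of them must then span $\binom\kappa2$ edges. So the optimal value is $c$ if and only if $H$ has a clique on $\kappa$ vertices. □

### 6.2 Restricting only the original optimal sequence

Definition 2 refers to all subproblems. We now determine for which weight bounds it is enough to look at the original instance.

**Theorem 4.** *The PCKP is polynomially solvable on instances whose blocks, with no items fixed, have weight at most two. This includes all instances whose optimal sequence consists of macroitems of weight at most two.*

*Proof.* List all blocks $B_1,\dots,B_k$ by nonincreasing ratio, so that each $G_r=B_1\cup\dots\cup B_r$ is closed. A set *cuts* a block if it contains a nonempty proper part of it. A cut block consists of two items of weight one. Let $X$ be an optimal solution that cuts as few blocks as possible. We show that it cuts at most two.

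For $0\le a\le b\le k$, put

$$\alpha(a)=W(G_a\setminus X),\qquad \beta(b)=W(X\setminus G_b),\qquad X_{a,b}=(X\cup G_a)\cap G_b.$$

The closed set $X_{a,b}$ arises from $X$ by adding $B_r\setminus X$ for $r\le a$ and deleting $B_r\cap X$ for $r>b$. By irreducibility, each nonempty added part has ratio at least that of its block, and each nonempty deleted part has ratio at most that of its block. Hence $X_{a,b}$ is optimal whenever $\alpha(a)=\beta(b)$. It cuts exactly those $B_r$ with $a<r\le b$ that $X$ cuts.

Suppose that $X$ cuts blocks with indices $r'<r<r''$. Then

$$\alpha(r)=\alpha(r-1)+1\ge2,\qquad \beta(r-1)=\beta(r)+1\ge2.$$

If $\beta(r)\ge\alpha(r-1)$, consider the sequence $\beta(r),\dots,\beta(k)=0$. It descends in steps of at most two, so it meets one of the consecutive integers $\alpha(r-1),\alpha(r)$. The corresponding $X_{a,b}$ is optimal and does not cut $B_{r'}$.

If $\beta(r)<\alpha(r-1)$, the sequence $\alpha(r-1),\dots,\alpha(0)=0$ meets one of $\beta(r),\beta(r-1)$ for the same reason. The corresponding $X_{a,b}$ is optimal and does not cut $B_{r''}$. Both cases contradict the choice of $X$.

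Enumerate the $O(n^2)$ choices of cut blocks and their packed items. For each consistent choice, contract every other block to one item. Arcs to and from the cut blocks impose fixings on the contracted items. The remaining instance has no inversions and has weights at most two, so Theorem 2 solves it in polynomial time. □

The bound of two cannot be increased, unless P = NP.

**Theorem 5.** *The PCKP, with profits encoded in binary, is NP-hard even if every macroitem of the optimal sequence has at most two items and weight at most three.*

*Proof.* Let $E=\{e_1,\dots,e_\ell\}$, and set

$$N=2\ell+1,\qquad c=3N\kappa+6\ell+2,\qquad D_j=(\ell+1)2^{\ell-j},\qquad D=\sum_{j=1}^{\ell}D_j.$$

Note that $D_j=\ell+1+\sum_{h>j}D_h$.

*Items.* We first give each item $i$ an integer *score* $q_i$, from which its profit will be derived. For each vertex, create a chain of $N$ items. Also create a filler chain of $c$ items. All chain items have weight $3$ and score $0$. For each $j\in\{1,\dots,\ell\}$, create the following gadget.

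| Item | Weight | Score | Requires |
|---|---|---|---|
| $y_j$ | 1 | $1-D_j$ | $r_{j-1}$, if $j>1$ |
| $y'_j$ | 1 | $D_j-1$ | $y_j$ and the whole filler chain |
| $u_j$ | 1 | $-D_j$ | $r_{j-1}$, if $j>1$ |
| $v_j$ | 2 | $D_j$ | $u_j$, $y_j$ and the whole chains of both ends of $e_j$ |
| $r_j$ | 2 | $0$ | $u_j$ |

Finally, create an item $z$ of weight $2$ and score $0$ that requires $r_\ell$.

*Profits and optimal sequence.* List the chain items as singletons, respecting the arcs. Continue with $\{y_j,y'_j\},\{u_j,v_j\},\{r_j\}$ for $j=1,\dots,\ell$, and finish with $\{z\}$. Every prefix of this list is closed. Every listed set has score zero and weight at most three. Let $\pi(i)$ be the position of the set containing $i$, and define

$$\Gamma=nW(\mathcal I)+1,\qquad \Theta=\Gamma\Big(1+\sum_i|q_i|\Big),\qquad p_i=(\Theta-\pi(i))\,w_i+\Gamma q_i.$$

These numbers have polynomial encoding length. Maximizing profit maximizes weight first and score second.

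The set in position $t$ has ratio $\Theta-t$. In each listed pair, the required item has negative score, and hence a smaller ratio than the pair. Therefore, once the first $t-1$ sets are removed, the set in position $t$ is the unique nonempty closed set of largest ratio. The list is thus the optimal sequence of macroitems [4, Theorems 1 and 2].

*Reduction.* It remains to show that $H$ has a clique on $\kappa$ vertices if and only if some closed set has weight $c$ and score at least $\binom\kappa2-D$.

Given a clique, take its vertex chains, all $u_j$ and $r_j$, the item $z$, and the items $y_j,v_j$ of the clique edges. Add the first $\ell-\binom\kappa2$ filler items. This set is closed, with weight $c$ and score $\binom\kappa2-D$.

Conversely, let $X$ be closed, with weight $c$ and score at least $\binom\kappa2-D$. It contains no $y'_j$, because the filler chain does not fit. The possibilities for $X\cap\{u_j,y_j,v_j\}$ are as follows.

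| Intersection | $\emptyset$ | $\{u_j\}$ | $\{y_j\}$ | $\{u_j,y_j\}$ | $\{u_j,y_j,v_j\}$ |
|---|---|---|---|---|---|
| Weight | 0 | 1 | 1 | 2 | 4 |
| Score | $0$ | $-D_j$ | $1-D_j$ | $1-2D_j$ | $1-D_j$ |

Suppose that the intersection is $\{u_j,y_j\}$ for some $j$. Then $X$ contains $u_h$ for every $h<j$. No gadget has positive score, so the score of $X$ is at most

$$j-\sum_{h\le j}D_h-D_j=j-(\ell+1)-D<-D,$$

a contradiction. Hence this intersection never occurs.

Let $t$ be the largest index with $r_t\in X$, or $t=0$ if there is none. Each of the first $t$ gadgets contributes weight $3$ or $6$. Gadget $t+1$, if it exists, contributes $0$, $1$ or $4$, and later gadgets contribute nothing. Since $c\equiv2\pmod3$, we must have $z\in X$, and so $t=\ell$. The score of $X$ is then $|\{j:v_j\in X\}|-D$, which means that $X$ contains at least $\binom\kappa2$ items $v_j$. As $c<3N(\kappa+1)$, it contains at most $\kappa$ whole vertex chains. The corresponding vertices form the required clique. □

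## 7 Conclusion

Macroitems play the role of items in the integer PCKP as well, provided that their size is measured over all subproblems and distance is measured in fixed variables. Every optimum is then within $\sigma(4\Delta-2)$ fixings of a rounded LP optimum. The problem is polynomially solvable for fixed $\Delta$, on every precedence graph and also for supermodular profits. Bounding only the original optimal sequence suffices for weight two, but leaves the problem NP-hard for weight three.

Our upper and lower bounds match up to a constant factor when $\sigma$ is bounded. We do not know whether the factor $\sigma$ is needed in general, that is, whether $O(\Delta)$ fixings always suffice. The reduction in Theorem 5 uses exponentially large profits, and we also leave open whether the case of weight three is strongly NP-hard.
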